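# Unsplittable Facility Location with Few Demand Values on a Euclidean Grid: A QPTAS, but No PTAS in Dimension Four under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Unsplittable Capacitated Facility Location Problem (UCFLP) when the points lie on a polynomially bounded grid in $\mathbb R^d$ and the demands take a constant number of values. For such instances feasibility can be decided in polynomial time, and a dynamic program over a shifted quad-tree gives a quasi-polynomial time approximation scheme (QPTAS). We show that, assuming the Exponential Time Hypothesis (ETH), no polynomial time scheme (PTAS) exists. For every $d\ge4$ there are constants $h$ and $\epsilon_0>0$ such that, with $h$ demand values, finding a capacity-respecting $(1+\epsilon_0)$-approximation requires time $2^{(\log n)^{(d-1)/2-o(1)}}$. This holds even with uniform capacities and no opening costs. If a constant number of distinct capacities is allowed, the bound survives a capacity violation of $1+\epsilon_0$ for two tasks: $k$-median with prescribed capacities, and the UCFLP with error proportional to the service cost. We complement this with schemes running in time $2^{O((\log n)^{d-1})}$. On a polynomially bounded grid in the plane, they yield a polynomial time $(1+\epsilon)$-approximation with violation $1+\epsilon$ for uniform capacities and arbitrary demands, which Behsaz, Salavatipour and Svitkina asked for.

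**Keywords** Approximation schemes · Capacitated facility location · Unsplittable demands · Exponential Time Hypothesis

## 1 Introduction

An instance of the Euclidean UCFLP consists of clients and facilities at points of $\mathbb R^d$. Client $j$ has a demand $d_j$. Facility $i$ has a capacity $u_i$ and an opening cost $f_i$. A solution $\phi$ opens some facilities and sends each client to a single open facility, so that no facility receives more demand than its capacity. It pays the opening cost $c_f(\phi)$ of those facilities and the service cost $c_s(\phi)=\sum_j d_j\|j-\phi(j)\|$. An $(\alpha,\beta)$-approximation returns a solution that costs at most $\alpha$ times the optimum and exceeds capacities by a factor of at most $\beta$.

The problem combines packing with geometry. The packing part alone makes feasibility NP-hard. The usual remedy is to round the demands to a constant number of values, after which feasibility is decided by a simple dynamic program and only the geometric difficulty remains.

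Behsaz, Salavatipour and Svitkina [7] took this route. For uniform capacities they obtained a $(1+\epsilon,1+\epsilon)$-approximation in time $n^{O((\log n/\epsilon)^{d-1})}$, using the dissection of Arora [4]. They closed their paper by asking for a structural theorem with fewer portals, which would make the running time polynomial.

One would expect this to be possible in every fixed dimension. A QPTAS rules out APX-hardness unless NP has quasi-polynomial algorithms, and the logarithm in the exponent looks like an artifact of adding up the errors of $\log n$ levels. We show that for unsplittable capacitated problems the errors of different levels really can add up. In dimension four, assuming ETH, instances with a constant number of demand values have no PTAS. In the plane they do have one.

### 1.1 Related Work

Bicriteria algorithms for the UCFLP in general metrics go back to Shmoys, Tardos and Aardal [24]. For uniform capacities, Bateni and Hajiaghayi [6] gave a $(1+\epsilon,1+\epsilon)$-approximation on trees and an $(O(\log n),1+\epsilon)$-approximation in general. Constant factors with violations $3/2$ and $4/3$ are proved in [7].

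Without capacities, Euclidean facility location and $k$-median have a PTAS in the plane [5] and in every fixed dimension [20]. For $k$-median with unit demands and uniform capacities, Arora, Raghavan and Rao [5] gave a bicriteria QPTAS. Cohen-Addad [10] removed the violation, extended the scheme to doubling metrics, and obtained a PTAS in the plane by compressing the flow recorded at the portals. His planar result is the closest precedent for our algorithms. Cheng, Mo and Ding [9] recently obtained small constant factors in low dimension, in polynomial time, with $(1+\epsilon)k$ centers.

The lower bounds we know for Euclidean problems that minimize a sum of distances are of a different kind. Some need the dimension to grow with $n$ [25]. Others limit the dependence on $\epsilon$ of a PTAS that does exist [11, 19]. Quasi-polynomial lower bounds from ETH are known elsewhere, for instance for free games [1]. We know of no earlier one for a facility location or $k$-median problem in a Euclidean space of fixed dimension.

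Our construction borrows several ideas.

- Wiring a formula of size $\ell^{d-1}$ through a $d$-dimensional box is standard; see [13].
- Replacing every edge of a graph by a copy of the whole graph is familiar from metric embeddings [21].
- The fact that bends at many scales add up through their squares underlies Jones's traveling salesman theorem [18].
- Lemma 4 is close in spirit to the Lipschitz constructions of Alberti, Csörnyei and Preiss [2]. Its proof uses a weak-type estimate in a similar way to De Philippis and Rindler [14].
- The paired clients of Sect. 2 follow the classical reduction to 4-Partition [16].

### 1.2 Our Results

Coordinates, demands, capacities and opening costs are integers, and points may coincide. The *size* $n$ of an instance is the largest of the number of points, the absolute values of the coordinates, and the bit lengths of the other numbers. Thus our running times refer to points on a polynomially bounded grid. This is also the normal form on which the dynamic program of [7] operates.

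We also consider *$k$-median with prescribed capacities*, an unsplittable, discrete form of Cooper's transportation-location problem [12]. Here we are given clients, candidate sites and a list of $k$ capacities. We must install the capacities at distinct sites and assign each client to one of them, minimizing the service cost.

We use ETH in the following form [17]: satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$.

**Theorem 1** *For every $d\ge4$ there are constants $h$ and $\epsilon_0>0$ with the following property. Consider instances in $\mathbb R^d$ with at most $h$ distinct demands and at most $h$ distinct capacities. Assuming ETH, for no $\delta>0$ does an algorithm with running time $2^{O((\log n)^{(d-1)/2-\delta})}$ achieve any of the following:*

*(a) a $(1+\epsilon_0,1)$-approximation for the UCFLP, even with uniform capacities and zero opening costs;*

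*(b) a $(1+\epsilon_0,1+\epsilon_0)$-approximation for $k$-median with prescribed capacities;*

*(c) a UCFLP solution with violation at most $1+\epsilon_0$ and cost at most $c_f(\phi^*)+(1+\epsilon_0)c_s(\phi^*)$ for every feasible $\phi^*$.*

*In particular, none of these can be achieved in polynomial time.*

The guarantee in (c) is the one a portal argument naturally gives, since rerouting changes only the service cost. All three tasks can be done in quasi-polynomial time. The lower bound is therefore correct up to a factor of about two in the exponent of $\log n$.

**Theorem 2** *Fix $d\ge2$, $h$ and $\epsilon>0$. For feasible UCFLP instances in $\mathbb R^d$ with at most $h$ distinct demands, one can find in time $2^{O((\log n)^{d-1})}$ a feasible solution of cost at most $c_f(\phi^*)+(1+\epsilon)c_s(\phi^*)$ for every feasible $\phi^*$. In the same time one can find a $(1+\epsilon,1)$-approximation for $k$-median with prescribed capacities, when there are at most $h$ distinct demands and $h$ distinct capacities.*

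**Theorem 3** *Fix $d\ge2$ and $\epsilon>0$. The UCFLP in $\mathbb R^d$ with uniform capacities and arbitrary demands has a $(1+\epsilon,1+\epsilon)$-approximation running in time $2^{O((\log n)^{d-1})}$. For $d=2$ this is polynomial in the size $n$.*

Theorem 3 gives the planar scheme sought in [7]. Theorem 1 does not cover the exact setting of Theorem 3, that is, uniform capacities together with a constant violation. Whether that setting has a polynomial scheme for $d\ge3$ remains open.

We briefly describe the idea behind Theorem 1. We send flow along a cable of about $\ell^{d-1}$ wires, one for each unknown of a hard system of equations. The wires are braided so that the unknowns of each equation meet periodically, and there the equation is checked. Evading the checks costs only about a $1/\ell^2$ fraction of the cost of the flow, so one cable gives no constant gap. We therefore build each wire out of smaller cables, to depth $\Theta(\ell^2)$. The same flow serves all levels, while the evasion costs arise in disjoint regions and add up to a constant fraction.

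Braiding changes the slope of a wire by about $1/\ell$ per level. These changes have mean zero, so most slopes stay bounded for $\Theta(\ell^2)$ levels. Finally, a two-dimensional gadget, the *crystal*, stops a wire from carrying only part of its flow, although every single facility serves only a constant number of clients.

Section 2 derives Theorem 1 from a gap theorem for an intermediate problem, and Sect. 3 proves that gap theorem. Section 4 proves Theorems 2 and 3. Section 5 discusses open problems. In Sects. 2 and 3, hidden constants depend only on $d$.

## 2 Reduction from Exchange Systems

There are five *commodities*: two kinds of *cargo*, $\mathsf M$ and $\mathsf G$, and three *signals*, $\mathsf A_1$, $\mathsf A_2$ and $\mathsf E$.

**Definition 1** A *move* has a position $a\in\mathbb Z^d$. For each commodity it has at most one *input*, located at $a$, and at most one *output*, located at an integer point $a'$ with $\|a'-a\|_\infty\le2$. Inputs and outputs are called *terminals*, and we require that they do not all cancel. A move may be *marked*. An *exchange system* is a finite multiset of moves.

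Let $S$ be a sub-multiset of an exchange system. For a commodity $\mathsf K$, let $b_S^{\mathsf K}$ be the signed measure with mass $+1$ at each $\mathsf K$-output and $-1$ at each $\mathsf K$-input of $S$. Let $\|b_S^{\mathsf K}\|$ be the least Euclidean length of a perfect matching between these outputs and inputs, or $\infty$ if their numbers differ. Put
$$\operatorname{leak}(S)=\sum_{\mathsf K}\|b_S^{\mathsf K}\|,$$
and let $\operatorname{mark}(S)$ be the number of marked moves in $S$.

**Theorem 4** *For every $d\ge4$ there is $\gamma>0$ with the following property. From a 3-CNF formula with $m$ clauses one can construct an exchange system such that:*

1. *if the formula is satisfiable, some nonempty $S$ has $\operatorname{leak}(S)=0$ and $\operatorname{mark}(S)\ge\gamma|S|$;*
2. *otherwise every $S$ has $\operatorname{leak}(S)\ge\gamma\operatorname{mark}(S)$.*

*The construction time, the number of moves and the coordinates are at most $2^{m^{2/(d-1)}\operatorname{polylog}m}$.*

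We now turn such a system into clients. The *label* of a terminal is its commodity together with its point modulo $6d$. The *kind* of a move records its position modulo $6d$, its terminals relative to that position, and whether it is marked. There are $O(1)$ labels and kinds. Introduce a *full* and an *empty* client type for each label, and an *anchor* type for each kind.

At the position of each move we put the following clients, which that move *owns*: one anchor of its kind, a full client for each output, and an empty client for each input. Each full or empty client has the label of its terminal. This multiset of types is the *off-pattern* of the kind. Exchanging full and empty gives the *on-pattern*. The two differ because the terminals do not all cancel.

Number the types $0,\dots,J-1$. Let $R=100^J$, and let $U$ be a multiple of $100R$, chosen later. A full or empty client of type $j$ has demand $U+100^j$. An anchor of type $j$, whose kind has $t\le10$ terminals, has demand $(30-t)U+100^j$. A pattern $\pi$ then has total demand $30U+\operatorname{low}(\pi)$ with $0<\operatorname{low}(\pi)<R$. We use two facts.

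* **(F1)** A multiset of at most 30 of these clients is determined, up to types, by its total demand modulo $R$. Indeed, the digits in base 100 count the types.
* **(F2)** The anchor of a pattern has at least as much demand as all its other clients together. By the triangle inequality, the cheapest point from which to serve clients forming a pattern is the position of the anchor.

A *grouping* is a partition of the clients into patterns. Its cost is that of serving every group at its anchor. Its *on-set* consists of the moves whose anchors lie in on-patterns.

For a move at $a$, let its *base* be the sum, over its outputs $a'$, of $\|a-a'\|$ times the combined demand of one full and one empty client with that output's label. The base depends only on the kind and is at most $40\sqrt d\,U$. Write $\operatorname{base}(S)$ for the sum over $S$.

**Lemma 1** *A grouping with on-set $S$ costs at least $\operatorname{base}(S)+\frac U3\operatorname{leak}(S)$. If $\operatorname{leak}(S)=0$, there is a grouping with on-set $S$ and cost $\operatorname{base}(S)$.*

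*Proof* Suppose a move outside $S$ owns a client that lies in another group. Then its own group contains a foreign client of the same type. Swapping the two does not increase the cost, by the triangle inequality. So we may assume that moves outside $S$ keep their own clients.

The remaining full clients now define a label-preserving bijection between the outputs and the inputs of $S$, and the remaining empty clients define another. Suppose either bijection pairs an output $a'$ of a move at $a$ with an input at $a''$. The corresponding client travels the distance $\|a-a''\|$. Either $a''=a'$, or $\|a'-a''\|\ge6d\ge3\|a-a'\|$. In both cases
$$\|a-a''\|\ge\|a-a'\|+\tfrac13\|a'-a''\|.$$
Every demand is at least $U$, so summing proves the first claim. If the leak is zero, pair each output with an input of the same commodity at the same point, and exchange their two clients. □

*Proof of Theorem 1* Apply Theorem 4 to a given formula. A *count vector* $T$ specifies how many moves of each kind are on; let $|T|$ be its sum. It determines a value $\operatorname{base}(T)$ and a *list* of patterns, one per move. Call $T$ *admissible* if $|T|>0$, the marked kinds contribute at least $\gamma|T|$, and its list has the same total demand as the clients. The number of count vectors is polynomial in the number of moves. Lemma 1 gives the following gap.

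* If the formula is satisfiable, some admissible $T$ has a grouping of cost $\operatorname{base}(T)\le40\sqrt d\,U|T|$.
* Otherwise every grouping with an admissible count vector $T$ costs at least $\operatorname{base}(T)+\gamma^2U|T|/3$.

*Part (b).* Let $U$ be a constant and let $\epsilon_0\le1/(31U)$. For each admissible $T$, put a site at the position of every move, and prescribe as capacities the total demands of the patterns in the list. These are integers below $31U$, so a violation of $1+\epsilon_0$ permits no extra load.

Total capacity equals total demand, so every facility is exactly full. It holds at most 30 clients, and by (F1) they form its pattern. Thus every solution is a grouping with count vector $T$, and by (F2) it costs at least as much as that grouping. Conversely, each such grouping is a solution of the same cost. For small enough $\epsilon_0$, approximating all these instances distinguishes the two cases.

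*Part (a).* For each admissible $T$, put a free facility of capacity $30U+10R$ at the position of every move. For each pattern $\pi$ in the list, add at the origin a *key* client of demand $10R-\operatorname{low}(\pi)$. There are still $O(1)$ distinct demands. Choose $U$, polynomial in the number of moves and the coordinates, so that any assignment of the keys costs at most $\epsilon_0U$.

Again every facility must be exactly full. Two anchors do not fit together, so each facility holds exactly one. Split each non-key demand into its multiple of $U$ and its remainder. The multiples of $U$ add up to at most $30U$ in each facility and to $30U$ on average, hence to exactly $30U$ in each. So a facility has at most 11 non-key clients, whose remainders total less than $R$. Since every key has demand in $(9R,10R)$, it holds exactly one key. By (F1) its other clients form the pattern of that key.

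Hence solutions are again groupings with count vector $T$. Each costs at least as much as its grouping, and each grouping can be realized at an extra cost of at most $\epsilon_0U$. The gap persists for a small constant $\epsilon_0$ that does not depend on $U$.

*Part (c).* Let $U$ be a large constant and let $\epsilon_0\le1/(31U)$. At the position of every move put two facilities, whose capacities are the demands of its on-pattern and its off-pattern. Give the first a *rebate* equal to the base of the move rounded down, plus $\eta=\lfloor\gamma U/3\rfloor$ if the move is marked. The second has no rebate. Let $\Gamma$ be one more than the sum of all rebates. A facility of capacity $u$ has opening cost $\Gamma u$ minus its rebate.

Define the *excess* of a solution as its cost minus $\Gamma$ times the total demand. If the open capacity exceeds the total demand, the excess is positive. Otherwise all open facilities are full, and the solution is a grouping with some on-set $S$. Its rebates total at most $\operatorname{base}(S)+\eta\operatorname{mark}(S)$. For an unsatisfiable formula, the excess is therefore at least $\frac U3\operatorname{leak}(S)-\eta\operatorname{mark}(S)\ge0$.

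For a satisfiable formula, Lemma 1 gives a solution $\phi^*$ with excess at most $|S|-\eta\gamma|S|\le-\gamma^2U|S|/6$ and with $c_s(\phi^*)\le40\sqrt d\,U|S|$. For small enough $\epsilon_0$, the algorithm must return a solution of negative excess.

In all three parts $\log n\le m^{2/(d-1)}\operatorname{polylog}m$, and the logarithm of the number of instances obeys the same bound. Since $d\ge4$, an algorithm with the stated running time would decide satisfiability in time $2^{o(m)}$. □

*Remark 1* By (F2), part (b) also holds when facilities may be placed anywhere in $\mathbb R^d$.

## 3 Hard Exchange Systems

This section proves Theorem 4. Put $q=d-1$. We call the first coordinate *forward* and the other $q$ coordinates *lateral*. For a lateral vector $y$, we write $|y|$ for its maximum norm.

### 3.1 A System of Equations

**Lemma 2** *There are absolute constants $\Phi$ and $c>0$ such that the following holds. Given a 3-CNF formula with $m$ clauses, one can compute a number $N_0\le m\operatorname{polylog}m$ and, for any $N\ge N_0$, a system of equations in $3N$ unknowns, in time polynomial in $m$ and $N$. Each equation says that a sum of one to three distinct unknowns equals another unknown. The equations fall into $\Phi$ classes, and two equations of one class share no unknown. Moreover:*

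1. *if the formula is satisfiable, there is a 0/1 solution with exactly $2N$ ones;*
2. *otherwise every $z\in\{0,1\}^{3N}$ violates at least $c\sum_i z_i$ equations.*

*Proof* Apply Dinur's PCP theorem of quasi-linear size [15], followed by the degree reduction of [22]. This yields a 3-CNF formula with $m\operatorname{polylog}m$ clauses and $O(1)$ occurrences of each variable. It is satisfiable if the original is, and otherwise every assignment violates a constant fraction of its clauses.

Replace each clause $\lambda_1\vee\lambda_2\vee\lambda_3$ by three constraints, using four new variables. They say that exactly one literal is true in each of
$$\{\neg\lambda_1,w_1,w_2\},\qquad\{\lambda_2,w_2,w_3\},\qquad\{\neg\lambda_3,w_3,w_4\}.$$
These can be met precisely when the clause is true. Let $N_0$ be the resulting number of variables. Take $\lfloor N/N_0\rfloor$ disjoint copies of the instance and add unconstrained variables to reach $N$. In the unsatisfiable case, every assignment violates $\Omega(N)$ constraints.

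For each variable $w$ introduce an unknown $g_w$ and unknowns $z_w,z_{\neg w}$ for its two literals. The equations are:

* $z_w+z_{\neg w}=g_w$ for every variable $w$;
* $g_w=g_{w'}$ for every edge $ww'$ of a bounded-degree expander on the variables;
* $z_\lambda+z_{\lambda'}+z_{\lambda''}=g_w$ for every constraint $\{\lambda,\lambda',\lambda''\}$, where $w$ is the variable of $\lambda$.

Each unknown occurs $O(1)$ times, so greedy coloring gives the classes. A satisfying assignment, with all $g_w=1$, gives a solution with $2N$ ones.

Now let the formula be unsatisfiable, and consider a 0/1 vector violating $V$ equations. Let $W=\{w:g_w=1\}$. The vector has at most $2|W|+3V$ ones, and expansion gives $\min(|W|,N-|W|)=O(V)$. If $|W|\le N/2$ we are done. Otherwise all but $O(V)$ variables satisfy $z_w+z_{\neg w}=g_w=1$. The values $z_w$ then form an assignment violating $O(V)$ constraints, so $V=\Omega(N)$. □

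Let $\ell$ be the least multiple of 4 that exceeds a sufficiently large constant and satisfies $\ell^q\ge24N_0$. Set
$$p=\Phi\big(2(2q-1)\ell^2+4\big),\qquad N=p\Big\lfloor\frac{\ell^q}{12p}\Big\rfloor,\qquad \Lambda=2N,\qquad D=\Big\lfloor\frac{\ell^2}{1024q}\Big\rfloor .$$
Since $q\ge3$, we have $\ell^q/24\le N\le\ell^q/12$. Consequently
$$p\mid\Lambda,\qquad \Lambda\ge\ell^3/12,\qquad p=O(D).\tag{1}$$
From now on we use the equations of Lemma 2 for this $N$, and call the unknowns $z_1,\dots,z_{3N}$.

### 3.2 Braiding the Unknowns

Divide the grid $32\cdot\{0,\dots,\ell-1\}^q$ into *blocks* of four consecutive points along its first axis. There are at least $3N$ blocks. For each class $k$, fix a placement of the unknowns at distinct grid points. In it, the unknowns of each equation of class $k$ have a block to themselves, and every other unknown is alone in a block.

**Lemma 3** *One can compute in polynomial time continuous functions $\omega_1,\dots,\omega_{3N}:\mathbb R\to\mathbb R^q$, of period $p$ and linear between consecutive integers, such that*
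$$|\omega_i|\le32\ell,\qquad|\omega_i'|\le16/\ell,\qquad|\omega_i-\omega_j|\ge10\quad(i\ne j).$$
*The interval $[0,p]$ contains $\Phi$ disjoint intervals of length 4 with integer ends, called stations. On the $k$th station, the $\omega_i$ are constant and form placement $k$.*

*Proof* Alon, Chung and Graham [3] show that any permutation of a $q$-dimensional grid of side $\ell$ can be carried out in $(2q-1)\ell$ rounds. Each round swaps the contents of the two ends of every edge in some matching. Their construction, by bipartite edge coloring and odd-even sorting, runs in polynomial time.

Start from placement $\Phi$. For $k=1,\dots,\Phi$, move to placement $k$ in $(2q-1)\ell$ rounds and then wait for four time units. A round takes $2\ell$ time units. To swap the ends of an edge, choose an axis direction $e$ perpendicular to it. Move the two occupants linearly, in time $\ell$, to the midpoint plus and minus $8e$. Then move them linearly, in time $\ell$, to their destinations.

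The two stay at distance at least $32/3$ from each other. Each stays within distance 8 of its edge, which is at distance at least 32 from the other edges of the matching and from unmatched points. The bounds follow. □

We also call the translates of these intervals by multiples of $p$ stations.

### 3.3 A Rigidity Lemma

The next lemma will force an $s\times s$ array of moves to be almost entirely on or almost entirely off.

**Lemma 4** *There is an absolute constant $c'>0$ such that the following holds for every $s\ge1$ and $X\subseteq\{0,\dots,s-1\}^2$. There are 2-Lipschitz functions $\varphi_1,\varphi_2$ on $\{0,\dots,s\}^2$, with $\varphi_a(j)=0$ whenever $j_a\in\{0,s\}$, such that*
$$\sum_{j\in X}\sum_{a=1,2}\big(\varphi_a(j+e_a)-\varphi_a(j)\big)\ge c'\min(|X|,s^2-|X|).$$

*Proof* On the torus $\mathbb T=(\mathbb R/2\mathbb Z)^2$, let $\mathcal R_{ab}$ be the operator that multiplies the Fourier coefficient at $k\ne0$ by $k_ak_b/\|k\|^2$ and removes the constant term. We use the classical weak-type inequality for periodic singular integrals [8]. It gives a constant $C$ such that, for every smooth $F$ and $\lambda>0$,
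$$\operatorname{area}\{|\mathcal R_{ab}F|>\lambda\}\le C\|F\|_1/\lambda .$$

Let $Y\subseteq[0,1]^2$ be the union of the squares $(j+[0,1]^2)/s$ over $j\in X$. Put $\sigma=\min(|X|,s^2-|X|)/s^2$; we may assume $\sigma>0$. Extend the indicator of $Y$ evenly in both variables to $\mathbb T$, and subtract its mean to obtain $w$. Then $|w|\ge1/2$ on a set of area at least $4\sigma$.

Let $\beta$ be the supremum of $\int_{\mathbb T}w\operatorname{div}V$ over smooth vector fields $V$ with all $|\partial_aV_b|\le1$. By the Hahn–Banach and Riesz representation theorems, there are signed measures $F_{ab}$, whose total variations sum to $\beta$, such that for every smooth $V$
$$\int w\operatorname{div}V=\sum_{a,b}\int\partial_aV_b\,dF_{ab}.$$
Taking for $V$ the gradient of a character gives $\|k\|^2\hat w(k)=\sum_{a,b}k_ak_b\hat F_{ab}(k)$. Therefore $w*\rho=\sum_{a,b}\mathcal R_{ab}(F_{ab}*\rho)$ for every smooth probability density $\rho$, and
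$$\operatorname{area}\{|w*\rho|>1/4\}\le16C\beta.$$
As $\rho$ concentrates at the origin, $w*\rho\to w$ in $L^1$. Hence $4\sigma\le16C\beta$.

Choose $V$ attaining at least $\beta/2$. Average the fields $QV(Q\,\cdot)$ over the four diagonal sign matrices $Q$. This preserves the integral and the bounds on the derivatives. Now $V_a$ is odd in the $a$th variable, so it vanishes when that variable is 0 or 1. Also $\operatorname{div}V$ is even in both variables and has mean zero. Thus $\int_Y\operatorname{div}V\ge\beta/8\ge\sigma/(32C)$. Define
$$\varphi_1(j)=s^2\!\int_{j_2/s}^{(j_2+1)/s}\!V_1(j_1/s,t)\,dt,\qquad \varphi_2(j)=s^2\!\int_{j_1/s}^{(j_1+1)/s}\!V_2(t,j_2/s)\,dt.$$
These functions change by at most 1 along a grid edge and vanish where required. The sum in the statement equals $s^2\int_Y\operatorname{div}V$. □

### 3.4 The Construction

A *step* is a move with just one input and one output, of the same commodity and at different points. We round points by taking the floor of each coordinate.

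Consider a segment whose ends have integer first coordinates. A *forward belt* along it is the chain of $\mathsf M$-steps through the roundings of its points with integer first coordinate. A *lateral belt* joins two integer points having the same first coordinate, by steps along a shortest lattice path.

Let $H=D+1$. Every move below is present in $\Lambda^H$ copies, except for the cells of the crystals, which are present once.

An *axis of level $t$* is a segment from a point $a$ with integer first coordinate to $a+\Lambda^t(1,v)$, where the *slope* $v$ satisfies $|v|\le2$. Relative to this axis, the point $a+(x,xv+y)$ has coordinates $(x,y)$. The *tube* of the axis is the open set
$$0<x<\Lambda^t,\qquad |y|<\Lambda^t.$$
The *cable* on the axis is defined recursively.

* If $|v|>1$, it is an unmarked forward belt.
* If $|v|\le1$ and $t=1$, it is a marked forward belt. No other moves are marked.
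* If $|v|\le1$ and $t\ge2$, it is *braided*, as described next.

Put $s=\Lambda^{t-1}$. *Wire* $i$ is the curve $y=s\,\omega_i(x/s)$ for $0\le x\le\Lambda s$. For integer $x$, let $P_i(x)$ be its rounded point. The range of $x$ is divided into $\Lambda$ *slots* of length $s$, and also into $\Lambda/p$ *periods* of length $ps$. After this scaling, a station is an interval $[\xi-2s,\xi+2s]$. A braided cable has five sorts of parts.

1. **Fans.** At $x=0$, lateral $\mathsf M$-belts lead from the rounded start of the axis to every $P_i(0)$. At $x=\Lambda s$, lateral $\mathsf M$-belts lead from every $P_i(\Lambda s)$ to the rounded end of the axis.

2. **Children.** In each slot outside the stations, each wire is an axis of level $t-1$, with slope at most $1+16/\ell\le2$ in norm. We put the cable on that axis there.

3. **Gates.** In a station of class $k$ centered at $\xi$, each wire $i$ has a move taking cargo from $P_i(x)$ to $P_i(x+1)$, for $\xi-2s\le x<\xi+2s$. The cargo at $P_i(x)$ is $\mathsf G$ if $\xi<x<\xi+2s$, and $\mathsf M$ otherwise. The move at $x=\xi$ is the *meter*. It has an additional $\mathsf A_1$-output at $P_i(\xi)$. If $z_i$ is on the left side of an equation of class $k$, the meter also has an $\mathsf E$-output at $P_i(\xi)$. If $z_i$ is the right side of such an equation, it has an $\mathsf E$-input.

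4. **Links.** In the same station, for each equation of class $k$, a lateral $\mathsf E$-belt leads from the meter of each left unknown to the meter of the right unknown.

5. **Crystals.** Beside each meter, identify $j\in\{0,\dots,s\}^2$ with the point $P_i(\xi)+(0,j_1,j_2,0,\dots,0)$. An $\mathsf A_1$-belt, the *feed*, leads from $(0,0)$ to $(0,s-1)$. At each $j\in\{0,\dots,s-1\}^2$ there is one move, a *cell*. It has an $\mathsf A_1$-input, and also an $\mathsf A_2$-input unless $j_2=0$. For $a=1,2$ it has an $\mathsf A_a$-output at $j+e_a$ unless $j_a=s-1$.

The exchange system consists of one cable of level $H$ and slope zero starting at the origin, together with a *source* and a *sink*. The source is a move with only an $\mathsf M$-output, at the start of the axis. The sink is a move with only an $\mathsf M$-input, at its end.

A cable has at most $2\Lambda^2$ children. So the number of moves, the coordinates and the construction time are $\Lambda^{O(H)}=2^{O(\ell^2\log\ell)}$. Since $\ell=O(N_0^{1/q})$, this is the bound claimed in Theorem 4.

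**Lemma 5** *The tube of a child lies in the tube of its parent, and the tubes of siblings are disjoint. All terminals of a cable, including those of its descendants, lie in the closure of its tube. The tube contains no terminal of any other move.*

*Proof* The terminals of a forward belt have $|y|<1$. In a braided cable, the closed tubes of the children and the terminals of the other parts have $|y|\le(32\ell+2)s<\Lambda s$. Two children occupy different slots or lie on wires at distance at least $10s$. So the closed tube of one misses the tube of the other. Fans, gates, links and crystals have no terminal in the interior of a slot that carries children. The source and sink lie outside the top tube. All the claims follow by induction. □

### 3.5 Satisfiable Formulas

Let $z$ be a solution with $\Lambda$ ones, and call the wires with $z_i=1$ *active*. We define what it means to *activate* a cable of level $t$. The selected moves will take $\Lambda^t$ units of $\mathsf M$ from its rounded start to its rounded end, and leave no other imbalance.

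For a forward belt, select $\Lambda^t$ copies of each step. For a braided cable, do the following on each active wire.

* Activate its children.
* Select $s$ copies of each of its fan and gate moves.
* In each of its crystals, select all cells, and select $s-1-j_2$ copies of the feed step leaving $(0,j_2)$.

In a crystal, the $s$ units of $\mathsf A_1$ produced by the meter then enter the $s$ rows, one per row, and $\mathsf A_2$ is balanced in every column. An equation whose right side is 1 has exactly one active wire on its left. In every station of its class, select $s$ copies of the link from that wire. This balances $\mathsf E$.

Let $S$ be obtained by activating the top cable and adding $\Lambda^H$ sources and $\Lambda^H$ sinks. Then $\operatorname{leak}(S)=0$.

**Lemma 6** *We have $|S|=O(\Lambda^{2H})$ and $\operatorname{mark}(S)\ge\Lambda^{2H}/2$.*

*Proof* By induction, an activated cable of level $t$ has exactly $\Lambda^{2t}$ selected moves that carry cargo forward. In a braided cable, the fans contribute $O(\Lambda\ell s^2)$ further moves. The links and crystals contribute $O(\Lambda^2s^2/p)$. By (1), these are together an $O(1/\ell^2)$ fraction of $\Lambda^{2t}=\Lambda^2s^2$. So each of the $D$ braided levels adds $O(\Lambda^{2H}/\ell^2)$ moves to the $\Lambda^{2H}$ forward ones. This proves the first bound.

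For the second, choose $D$ independent pairs, each consisting of a uniformly random active wire and a uniformly random slot. A pair $(i,j)$ determines the slope increment $\omega_i(j+1)-\omega_i(j)$. This increment has norm at most $16/\ell$, and it has mean zero because $p$ divides $\Lambda$.

Apply Kolmogorov's maximal inequality in each coordinate. The probability that some partial sum of the increments has norm above 1 is at most $qD(16/\ell)^2\le1/4$. The probability that some chosen slot lies in a station is at most $4\Phi D/p\le1/4$.

If neither event occurs, the pairs describe a descent from the top cable to an activated marked cable of level 1. There are thus at least $\Lambda^{2D}/2$ such cables, and each has $\Lambda^2$ selected moves. □

### 3.6 Unsatisfiable Formulas

Suppose the formula is unsatisfiable, and fix any $S$ with finite leak. Take optimal matchings for all five commodities and draw their pairs as straight segments. Let $\mu$ be the sum of the length measures of these segments, so that $\mu(\mathbb R^d)=\operatorname{leak}(S)$.

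For a Lipschitz function $f$, let $\operatorname{lip}f$ denote its pointwise Lipschitz constant. Let $b$ be one of the measures $b_S^{\mathsf K}$, or the cargo measure $b_S^{\mathsf M}+b_S^{\mathsf G}$. Integrating the derivative of $f$ along the segments gives
$$|\langle f,b\rangle|\le\int_{\{f\ne0\}}\operatorname{lip}f\,d\mu .\tag{2}$$
We may omit the zero set of $f$ because, along a segment, the derivative vanishes almost everywhere on it.

Fix a braided cable and one of its periods $[\alpha,\alpha+ps]$. Let $\Omega$ be the part of its tube with $\alpha<x<\alpha+ps$. Let $\Omega^\circ$ be $\Omega$ with the tubes of the children removed.

Let $F_i(x)$ count the moves of $S$ that carry cargo from first coordinate $x$ to $x+1$ on wire $i$. This includes the gates of the wire and all cables descending from it.

**Lemma 7** $\displaystyle\sum_i\sum_{x=\alpha}^{\alpha+ps-1}F_i(x)=O\big(p\,\mu(\Omega^\circ)+\mu(\Omega)\big).$

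*Proof* Let $\xi_1<\dots<\xi_\Phi$ be the centers of the stations in the period. Then $F_i(\xi_k)$ is the number of selected copies of a meter. Put
$$\bar F_{ik}=\frac1s\sum_{x=\xi_k}^{\xi_k+s-1}F_i(x),\qquad \theta=\frac{\mu(\Omega^\circ)}s .$$
We build test functions from a cutoff around a wire, a tent and a ramp:
$$\chi_i=\min\Big\{1,\Big(3-\frac{|y-s\omega_i(x/s)|}{s}\Big)_+\Big\},$$
$$\tau_k=\Big(1-\frac{|x-\xi_k|}s\Big)_+,\qquad r_k=\min\Big\{1,\frac{(x-\xi_k)_+}s\Big\}.$$
All three are $O(1/s)$-Lipschitz in the Euclidean metric, since the slopes are bounded. The $\chi_i$ have disjoint supports. Each $\chi_i$ equals 1 on the gates and crystals of wire $i$ and on the closed tubes of its children.

Every test function below vanishes outside $\Omega$. By Lemma 5 it sees only moves of the present cable, and it does not see that cable's own fans. Each move inside a cable either has no cargo terminal, or has one cargo input and one cargo output. In the latter case the first coordinate stays fixed or increases by one. Hence, for every Lipschitz $g(x)$ vanishing outside $(\alpha,\alpha+ps)$,
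$$\langle\chi_ig,\;b_S^{\mathsf M}+b_S^{\mathsf G}\rangle=\sum_xF_i(x)\big(g(x+1)-g(x)\big).\tag{3}$$

*Step 1: meters measure the flow.* Test $\mathsf G$ against $\chi_i\tau_k$, which vanishes outside $\Omega^\circ$. Only the gate of wire $i$ contributes. Each selected meter contributes $1-1/s$. Each selected move at $\xi_k<x<\xi_k+s$ contributes $-1/s$. The total is $F_i(\xi_k)-\bar F_{ik}$. By (2) and the disjointness of the supports,
$$\sum_i|F_i(\xi_k)-\bar F_{ik}|=O(\theta).\tag{4}$$

*Step 2: a wire keeps its flow between stations.* Use (3) with $g=r_1-r_k$. The right side is $\bar F_{i1}-\bar F_{ik}$. The function $\chi_ig$ is constant on the tube of every child, so only $\Omega^\circ$ contributes to (2). Thus
$$\sum_i|\bar F_{i1}-\bar F_{ik}|=O(\theta).\tag{5}$$

*Step 3: the meter counts nearly satisfy the equations.* Consider an equation $\sum_{i\in L}z_i=z_{i'}$ of class $k$. Let $I$ be the segment spanned by its block, scaled by $s$. Test $\mathsf E$ against
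$$\tau_k\cdot\min\{1,(3-\operatorname{dist}(y,I)/s)_+\},$$
where distance is measured in the maximum norm. This function is 1 on all $\mathsf E$-terminals of this equation in this station, and 0 on all other $\mathsf E$-terminals. It vanishes outside $\Omega^\circ$, and different equations of the class give disjoint supports. The link steps contribute nothing, so
$$\sum_{\text{equations of class }k}\Big|\sum_{i\in L}F_i(\xi_k)-F_{i'}(\xi_k)\Big|=O(\theta).\tag{6}$$

*Step 4: the meter counts are close to 0 or $s$.* Let $X_i$ be the set of selected cells in the crystal of wire $i$ at $\xi_1$.

Take an $O(1)$-Lipschitz function on $\{0,\dots,s\}^2$ with values $O(s)$. It extends to $\mathbb R^d$ with the same bounds, by McShane's extension followed by truncation. Multiplying the extension by $\chi_i\tau_1$ gives an $O(1)$-Lipschitz function with the same values on the crystal. The product vanishes outside $\Omega^\circ$ and at the terminals of all other crystals. We use such products as test functions.

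First test $\mathsf A_1$ against the function $s-j_1$. Each selected meter contributes $s$, each feed step contributes 0, and each selected cell contributes $-1$. Hence
$$\sum_i\big|sF_i(\xi_1)-|X_i|\big|=O(s\theta).$$

Next test $\mathsf A_1$ and $\mathsf A_2$ against the functions $\varphi_1$ and $\varphi_2$ that Lemma 4 provides for $X_i$. By their boundary values, meters and feed steps contribute nothing. For the same reason, every selected cell $j$ contributes $\sum_a(\varphi_a(j+e_a)-\varphi_a(j))$, even if some of its terminals are absent. Hence
$$\sum_i\min(|X_i|,s^2-|X_i|)=O(s\theta).$$
Let $z_i\in\{0,1\}$ be a nearest integer to $|X_i|/s^2$. The last two bounds give
$$\sum_i|F_i(\xi_1)-sz_i|=O(\theta).\tag{7}$$

*Step 5: little flow passes the gates.* By (4), (5) and (7), we have $\sum_i|F_i(\xi_k)-sz_i|=O(\theta)$ for every $k$. In an equation violated by $z$, the two sides differ by at least 1. So (6) shows that $z$ violates $O(\theta/s)$ equations. Lemma 2 then gives $\sum_iz_i=O(\theta/s)$. Using (4) and (7) once more,
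$$\sum_i\bar F_{i1}=O(\theta).\tag{8}$$

*Step 6: from one gate to the whole period.* On the period let $g(x)=x-\alpha-ps\,r_1(x)$. This function vanishes at both ends, and we extend it by zero. The right side of (3) is then
$$\sum_{x=\alpha}^{\alpha+ps-1}F_i(x)-ps\,\bar F_{i1}.$$
On the tube of a child, $\chi_i$ is constant and $g$ has slope 1, so $\operatorname{lip}(\chi_ig)\le1$. Elsewhere $|g|\le ps$ and $|g'|\le p$, so $\operatorname{lip}(\chi_ig)=O(p)$. Summing (2) over $i$ gives
$$\sum_i\sum_{x=\alpha}^{\alpha+ps-1}F_i(x)\le ps\sum_i\bar F_{i1}+O\big(p\,\mu(\Omega^\circ)+\mu(\Omega)\big).$$
By (8), the first term on the right is $O(p\,\mu(\Omega^\circ))$. □

*Proof of Theorem 4* The size was bounded in Sect. 3.4, and Lemma 6 gives the first property.

For the second, fix a level $t\in\{2,\dots,H\}$. Every marked move descends from a braided cable of level $t$. So it is counted on the left side of Lemma 7 for some period of that level. Now sum Lemma 7 over all periods of all braided cables, on all $D$ levels. By Lemma 5, the sets $\Omega$ of a single level are disjoint, and the sets $\Omega^\circ$ are disjoint even across levels. Therefore
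$$D\cdot\operatorname{mark}(S)\le O(p+D)\,\mu(\mathbb R^d).$$
Since $p=O(D)$, we conclude that $\operatorname{mark}(S)=O(\operatorname{leak}(S))$. □

## 4 The Approximation Schemes

We use the shifted quad-tree of [4], as in [7]. Like Cohen-Addad [10], we save time by storing the flow through the portals only approximately. Rounding partial sums does this with $O(1)$ bits per portal on average, for each commodity separately. In this section hidden constants may depend on $d$, $h$ and $\epsilon$.

For a finitely supported signed measure $b$ of total mass zero, let $\|b\|$ be the least cost of transporting its positive part to its negative part. This is a norm. For integral $b$ it is attained by a matching, as in Sect. 2.

### 4.1 The Dynamic Program

In the *menu problem* there are $O(n)$ sites at integer points of $[-n,n]^d$, and $O(1)$ commodities with weights $w_\tau\ge0$. Each site has $n^{O(1)}$ options. An option has a cost and, for each commodity, an integer supply of absolute value $n^{O(1)}$.

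A *choice* selects one option per site, so that the supply measure $b^\tau$ of every commodity has total mass zero. Its value is $F+C$, where $F$ is the total cost of its options and $C=\sum_\tau w_\tau\|b^\tau\|$.

**Lemma 8** *If a choice exists, one can find in time $2^{O((\log n)^{d-1})}$ a choice whose value is at most $F^*+(1+\epsilon)C^*$ for every choice with costs $F^*,C^*$.*

*Proof* Translate the sites into $\{0,\dots,\Delta-1\}^d$, where $\Delta=O(n)$ is a power of two, and shift them by a uniformly random vector from the same set. Build the complete quad-tree of half-open cubes on $[-\frac12,2\Delta-\frac12)^d$, down to unit cubes.

Let $g$ be an integer of order $\log\Delta/\epsilon$. On the boundary of a cube of side $r$, place a grid of $P=O(g^{d-1})$ portals with spacing $r/g$. Order them along a path of length $O(Pr/g)$.

*Sketches.* Let $\beta$ be a sum of $X\le n^{O(1)}$ signed unit masses on this boundary. If $X=0$, its *sketch* is zero. Otherwise move each mass to a nearest portal and form the partial sums in portal order. Round every partial sum except the last down to a multiple of $X/P$. The sketch $\sigma$ is the measure with these partial sums. It has the same total mass as $\beta$, and
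$$\|\beta-\sigma\|=O(Xr/g)+(X/P)\cdot O(Pr/g)=O(Xr/g).\tag{9}$$
In units of $X/P$, the first $P-1$ values of $\sigma$ are integers whose absolute values sum to at most $2P$. Together with $X$ and the total mass, they determine $\sigma$. So the sketches of a cube lie in an explicit family of size $n^{O(1)}2^{O(P)}$.

*The table.* Select an option for each site. Select also a member $\sigma_Q^\tau$ of this family for each cube $Q$ and commodity $\tau$, with zero at the root. Write $b_Q^\tau$ for the restriction of $b^\tau$ to $Q$.

* A leaf pays the costs of its options plus $\sum_\tau w_\tau\|b^\tau_Q-\sigma^\tau_Q\|$.
* Any other cube pays $\sum_\tau w_\tau\|\sum_{Q'}\sigma^\tau_{Q'}-\sigma^\tau_Q\|$, where $Q'$ ranges over its children.

Every measure inside a norm is required to have mass zero. For each commodity these measures sum to $b^\tau$. Hence the options form a choice whose value is at most the total payment.

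We minimize the total payment bottom-up, with one table entry for each cube and tuple of sketches. Sites in the same leaf are combined by a knapsack-type table indexed by their total supply. The norms are computed by linear programming, with distances rounded up by a factor of at most $1+\epsilon$. The time is $n^{O(1)}2^{O(P)}$.

*Analysis.* Fix a reference choice and a commodity, and draw an optimal matching by straight segments, directed from supply to demand. Let $\beta_Q$ have mass $+1$ wherever a segment leaves $Q$ and $-1$ wherever one enters. Let $X_Q$ be the number of these masses.

The measures of the children of $Q$ sum to $\beta_Q$. For a leaf, $\|b_Q-\beta_Q\|$ is at most the length of the segments inside it. So with the $\beta_Q$ in place of the sketches, this commodity would pay at most its weight times $\|b\|$.

A segment of length $\lambda$ crosses $O(\lambda/r)$ dissecting hyperplanes of spacing $r$ in expectation. So the expected sum of $rX_Q$ over the cubes of side $r$ is $O(\|b\|)$. Each sketch occurs in two payments. By (9), passing to sketches adds $O(\|b\|\log\Delta/g)=O(\epsilon)\|b\|$ in expectation, times the weight. Finally, try all $\Delta^d$ shifts and rescale $\epsilon$. □

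### 4.2 Wrap-up

*Proof of Theorem 2* Use one commodity for each demand value, with that value as its weight. A client is a site whose only option supplies one unit of its commodity. A facility may stay closed. It may also pay its opening cost and absorb any vector of client counts that fits its capacity. Optimal matchings turn a choice into a feasible solution of the same value, and every feasible solution gives a choice that is no more expensive in either cost. So Lemma 8 applies.

For prescribed capacities, add a commodity of weight zero for each capacity value. One extra site supplies the prescribed numbers of these commodities, and installing a capacity absorbs one unit of its commodity. □

*Proof of Theorem 3* Let $u$ be the capacity, and assume that $1/\epsilon$ is a large integer. We try all powers of two $G\ge1/4$ up to a trivial upper bound on the cost, and analyze the least one with $G\ge OPT$. Any solution of cost below 1 has cost 0. So either $G\le2\,OPT$, or $OPT=0$ and $G=1/4$.

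We classify clients as in [6, 7].

* A *large* client has $d_j>\epsilon u$. Round its demand down to a multiple of $\epsilon^2u$. Each resulting value is a commodity.
* A *small* client has $\epsilon u/n<d_j\le\epsilon u$. Round its demand down to a multiple of $\epsilon^2u/n$ and cut it into units of that weight. These form one commodity.
* Every other client is *tiny*. Replace it by $\lceil\min(d_j,3G)/w\rceil$ units of a last commodity, of weight $w=\epsilon G/(2\sqrt d\,n^2)$.

An open facility may absorb rounded large and small demand totalling at most $u$, and any number of tiny units. All supplies are polynomially bounded. Distances are at most $2\sqrt d\,n$, so the optimum gives a choice of value at most $OPT+\epsilon G$. Lemma 8 finds one of value at most $(1+\epsilon)(OPT+\epsilon G)<3G$.

Send each tiny client to its nearest open facility. If $d_j\le3G$, this costs no more than its units did. If $d_j>3G$, that facility is at distance less than 1, and hence at distance 0. Tiny clients add at most $\epsilon u$ to any load.

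Restoring the large and small demands multiplies their loads and costs by at most $1+\epsilon$. The small clients are now assigned fractionally. The rounding of Shmoys and Tardos [23] makes such an assignment integral without increasing its cost. It adds to each load at most the largest demand involved, here $\epsilon u$.

The final solution has violation at most $1+3\epsilon$ and cost at most $(1+\epsilon)^2(OPT+\epsilon G)$. This is $(1+O(\epsilon))OPT$ if $OPT>0$. If $OPT=0$ it is below 1, so the cost is 0. Rescaling $\epsilon$ completes the proof. □

## 5 Discussion

For points on a polynomial grid and a sufficiently large constant number of demand values, we have shown that the UCFLP has a PTAS in the plane and a QPTAS in every fixed dimension, but under ETH no PTAS from dimension four on. Dimension three is left open. Our method does not reach it, because a formula of size $\ell^2$ would already produce an instance of size $2^{\Omega(\ell^2)}$. In higher dimensions, the right exponent of $\log n$ lies between $(d-1)/2$ and $d-1$.

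In the intended solutions of Sect. 3, only a tiny fraction of the moves are on, and the reduction must force them on without charging for the rest. It does so with very small clients in part (a) of Theorem 1, with a prescribed list of capacities in part (b), and with large opening costs in part (c). None of these devices works for the $(1+\epsilon,1+\epsilon)$-approximation of the UCFLP with uniform capacities. A polynomial scheme for that problem may therefore exist in every fixed dimension. By Theorem 1, under ETH it cannot come from a polynomial time version of Lemma 8 when $d\ge4$.
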